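# The Cost of Certifying a Monotone Black Box: Rare-Event Simulation for Every Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety evaluation often requires the probability $\mu$ of a failure set that is accessible only through a simulator and is known only to be monotone. We determine how many simulator calls this takes for every Gaussian input, in every dimension, up to universal constants in the exponent and factors polynomial in $\log(1/\mu)$. The answer is given by the geometry of the cone of candidate dominating points. It is attained by one mixture importance sampler, chosen without consulting the simulator. Adaptive methods cannot improve on it by more than a polynomial, even if they are asked only for a reasonably tight upper bound. As a consequence, correlation can remove the curse of dimensionality. For Ornstein–Uhlenbeck input on arbitrarily fine time grids, the optimal cost is $\exp(\log^{1/3}(1/\mu))$ up to constants in the exponent.

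## 1 Introduction

Simulation-based testing of an intelligent physical system places the system in a random environment and estimates how often it fails. When failures are rare, naive Monte Carlo is unaffordable. Importance sampling (IS) can help greatly, but its classical guarantees require knowing all the *dominating points*, or locally most likely ways to fail (Sadowsky and Bucklew, 1990). For a black box these are unknown, and a sampler that misses one can return a low estimate with no sign of trouble.

Arief et al. (2021a,b) addressed this with Deep-PrAE. They assume that the failure set is *orthogonally monotone*, so that making a failing scenario more extreme keeps it failing. They then learn an outer approximation of the set and run IS on it. The result is a *relaxed efficiency certificate*: a valid upper bound, with no guarantee that it is within a constant factor of the truth.

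This leaves open what monotonicity is worth, and what an accurate estimate must cost. Dimension alone cannot answer the question. In their driving example the input is a Gaussian random walk, whose dimension is set by the time grid.

We answer the question for every covariance matrix. We define a geometric quantity $H$ and show that the optimal number of calls lies between $e^{cH}$ and $e^{CH}$, unless it is already polynomial in $\log(1/\mu)$. The constants are universal. The proof has three ingredients.

**Hidden failure modes:** We construct $e^{cH}$ monotone failure modes such that each simulator call tests at most one of them.

**A universal mixture:** If the gradient of a log-density lies in a convex set, a Gaussian mixture over a net of that set is an efficient IS distribution. Its variance depends only on the size and mesh of the net.

**Covering by orthants:** We bound the number of orthants, with apexes of bounded norm, needed to cover a ball. This lets us replace an arbitrarily rough monotone set by a function with controlled gradient.

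## 2 Statistical Limits of Black-Box Rare-Event Simulation

Let $X\sim N(\lambda,\Sigma)$ in $\mathbb R^d$, where $\Sigma\ne0$ may be singular. A Borel set $\mathcal S\subset\mathbb R^d$ is *monotone* if $x\in\mathcal S$ and $x\le x'$ coordinatewise imply $x'\in\mathcal S$. The target is $\mu=\mathbb P(X\in\mathcal S)$.

We write $B$ for the Euclidean unit ball, $\gamma$ for standard Gaussian measure, and $G$ for a vector with law $\gamma$. An $\eta$-net of a set is a subset within distance $\eta$ of each of its points. The constants $c,C>0$, and those implicit in $\asymp$, are universal unless stated otherwise.

**Simulation Cost.** A procedure knows $\lambda$, $\Sigma$ and a rarity level $\ell\ge1$. It may evaluate $I(x\in\mathcal S)$ at points chosen randomly and adaptively. Let $n^*(\ell)$ be the least budget of calls with which some procedure achieves
$$\mathbb P(|\hat\mu-\mu|>\mu/2)\le1/4$$
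for every monotone set with $\mu\ge e^{-\ell}$. Naive Monte Carlo gives $n^*(\ell)\le Ce^\ell$. An *efficiency certificate*, in the terminology of Arief et al., corresponds to a cost polynomial in $\ell$.

**Candidate Dominating Points.** Write $X=\lambda+VZ$, with $V$ a square matrix, $VV^T=\Sigma$ and $Z\sim\gamma$. Define the closed convex cone
$$K=\{V^Tw:w\in\mathbb R^d_+\}.$$
Write $z\preceq z'$ if $Vz\le Vz'$, or equivalently if $\langle u,z'-z\rangle\ge0$ for all $u\in K$. The set $S=\{z:\lambda+Vz\in\mathcal S\}$ is increasing for this order. Any point of $S$ that locally minimizes the norm lies in $K$. Conversely, every nonzero $a\in K$ is the dominating point of the increasing half-space $\{z:\langle a,z\rangle\ge|a|^2\}$.

Two features of $K$ matter. Neither depends on the choice of $V$.

**Definition 1 (Entropy).** Let $N(\eta)$ be the smallest size of an $\eta$-net of $K\cap B$, and set
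$$\mathcal E(\ell)=\inf_{\eta>0}\{\ell\eta^2+\log N(\eta)\}.$$

Since $N(1)=1$ and $N(\eta)\ge2$ for $\eta<1/2$, we have $1/4\le\mathcal E(\ell)\le\ell$.

**Definition 2 (Flatness).** For a linear subspace $E$, let $G_E$ be standard Gaussian on $E$. Let $D(\alpha)$ be the largest dimension of a subspace satisfying
$$\mathbb E\operatorname{dist}(G_E,K)^2\le\alpha^2\dim E,$$
and set $\Theta=\sum_{j\ge1}D(2^{-j})\in[0,\infty]$.

Along a subspace nearly contained in $K$, monotonicity says little. For example, if two coordinates have correlation $-1$, any event determined by them agrees almost surely with a monotone event, and $\Theta=\infty$. If all correlations are nonnegative, then $\Theta=0$ (Proposition 1). The quantity that governs the cost is
$$\boxed{H(\ell)=\min\{\ell,\ \mathcal E(\ell)+\Theta\}.}$$

**Theorem 1 (Limits of certification).** *Suppose $H(\ell)\ge C\log(e\ell)$. There are an integer $M\ge\max\{4,e^{cH(\ell)}\}$ and a monotone set $\mathcal S_0$ of probability $\mu_0\ge e^{-\ell}$ with the following property.*

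*Suppose a procedure makes at most $M/4$ calls and satisfies $\mathbb P(\hat\mu\ge\mu/2)\ge3/4$ for every monotone set with $\mu\ge e^{-\ell}$. Then on $\mathcal S_0$ it returns $\hat\mu\ge M\mu_0/2$ with probability at least $1/2$.*

*This holds even if each call reveals the value of a nondecreasing piecewise linear risk function defining the set.*

Thus a relaxed certificate obtained below this budget must be very conservative on some system, whatever learning method it uses.

The closest earlier work, besides Arief et al. (2021a,b), is Bousquet (2012), who accelerates Monte Carlo for monotone codes by excluding dominated regions. Bucklew et al. (2004) and Chan and Lai (2007) use mixtures over whole families of tilts for large deviations of sums. Adler et al. (2012) and Li and Xu (2018) give efficient samplers for high excursions of Gaussian fields, where the form of the event is known. Hiding small monotone pieces beneath a forced region is familiar from learning and approximation lower bounds (Blum et al., 1998; Kunsch, 2019). These works do not characterize the relative-error cost for a general covariance.

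## 3 A Universal Importance Sampling Framework

The matching upper bound uses the mixture form of Deep-PrAE, with a net of $K$ in place of learned dominating points. Below, $c_0>0$ is a universal constant fixed in Appendix A.3.

**Algorithm 1 (Universal mixture IS).**

1. Choose $\eta$ with $\ell\eta^2+\log N(\eta)\le2\mathcal E(\ell)$. Let $\mathcal N$ be a smallest $\eta$-net of $K\cap B$, scaled by $12\sqrt\ell$. If $H(\ell)>c_0\ell$, take $\mathcal N=\{0\}$ instead.
2. Draw $Z_1,\dots,Z_n$ independently from the equally weighted mixture of the Gaussians with means $a\in\mathcal N$ and identity covariance.
3. Return the average of $Y_i=I(\lambda+VZ_i\in\mathcal S)/\Lambda_{\mathcal N}(Z_i)$, where
$$\Lambda_{\mathcal N}(z)=\frac1{|\mathcal N|}\sum_{a\in\mathcal N}e^{\langle a,z\rangle-|a|^2/2}.$$

**Theorem 2 (Universal certificate).** *For every monotone $\mathcal S$, Algorithm 1 is unbiased and*
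$$\mathbb EY_i^2\le e^{CH(\ell)}\max\{\mu,e^{-\ell}\}^2.$$

By Chebyshev's inequality, $e^{CH(\ell)}/(\epsilon^2\delta)$ calls give error at most $\epsilon\max\{\mu,e^{-\ell}\}$ with probability at least $1-\delta$. The sampler therefore also certifies systems that are safer than the chosen level. Theorems 1 and 2 together give the main result.

**Corollary 1 (Optimal cost).** *For every Gaussian input and every $\ell\ge1$, we have $n^*(\ell)\le e^{CH(\ell)}$, and*
$$\log n^*(\ell)\asymp H(\ell)\qquad\text{whenever }H(\ell)\ge C\log(e\ell).$$
*In particular, along any family of inputs with $\ell\to\infty$, an efficiency certificate exists if and only if $H(\ell)=O(\log\ell)$. Cost $e^{o(\ell)}$ is attainable if and only if $H(\ell)=o(\ell)$.*

Theorem 2 rests on two results.

**Theorem 3 (IS from gradient information).** *Let $A\subset\mathbb R^d$ be compact and convex, and let $\mathcal N$ be a finite $\eta$-net of $A$. Every Lipschitz function $f$ with $\nabla f\in A$ almost everywhere satisfies*
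$$\int\frac{e^{2f}}{\Lambda_{\mathcal N}}\,d\gamma\le e^{C(\eta^2+\log|\mathcal N|)}\Big(\int e^f\,d\gamma\Big)^2.$$

**Theorem 4 (Covering by orthants).** *There is a universal $\eta_0\in(0,1/8]$ with the following property. If $\Theta<\infty$, there is a set $W\subset4B$ with*
$$\log|W|\le C(\log N(\eta_0)+\Theta)$$
*such that every $x\in B$ satisfies $x\preceq w$ for some $w\in W$.*

Theorem 4 covers a neighborhood of a monotone set by few translates of that set. Replacing its indicator by $\exp(-12\sqrt\ell\operatorname{dist}(\cdot,S))$ therefore adds a controlled amount of mass, and Theorem 3 applies to the replacement.

The idea that a small gradient set forces mixture structure comes from nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). In particular, we borrow Eldan's observation that the Föllmer drift stays in the convex hull of the gradients. The Gaussian results of Eldan (2018) and Eldan and Ledoux (2019) bound transport distances and log-Sobolev deficits using Gaussian width and a lower bound on $\Delta f$. Theorem 3 gives a second-moment bound from a covering number at one scale, with no condition on second derivatives. The functional $\eta^2+\log|\mathcal N|$ is classical for mixtures approximating Gaussian shifts, which is the case of linear $f$ (Yang and Barron, 1999; Mourtada, 2023).

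## 4 Examples

**Proposition 1 (Nonnegative correlations).** *If every entry of $\Sigma$ is nonnegative, then $\Theta=0$ and $H(\ell)=\mathcal E(\ell)$.*

For independent coordinates, comparing volumes gives $H(\ell)\asymp d\log(1+\ell/d)$. The cost is then a power of $1/\mu$ as soon as $d\ge\ell$. Correlated inputs behave very differently.

**Random Walk Example.** This is the input model for the lead vehicle in Arief et al. (2021a).

**Proposition 2.** *Let $\Sigma_{ij}=\min(i,j)$ and $d\ge2$. For $1\le\ell\le d$,*
$$H(\ell)\asymp\min\{\ell,\ (\ell\log^2d)^{1/3}\}.$$
*The upper bound holds for all $\ell\ge1$.*

**Random Field Example.** The Matérn field of smoothness $\nu>0$ on $\mathbb R^m$ has spectral density proportional to $(1+|\xi|^2)^{-\nu-m/2}$.

**Proposition 3.** *Let $X$ consist of the values of this field at finitely many sites in $[0,1]^m$. Then*
$$H(\ell)\le C_{m,\nu}\,\ell^{\,m/(2m+2\nu)},$$
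*whatever the number of sites. For each $\ell$, the reverse inequality holds with a constant $c_{m,\nu}>0$ once the sites are sufficiently dense.*

The case $m=1$, $\nu=1/2$ is the Ornstein–Uhlenbeck process, with exponent $1/3$. Subexponential cost needs much less regularity.

**Proposition 4.** *Consider a Gaussian process on a compact metric space whose covariance function is continuous and takes strictly positive values. Let $\bar H(\ell)$ be the supremum of $H(\ell)$ over finite sets of sites. Then $\bar H(\ell)=o(\ell)$. Moreover, $\bar H(\ell)=O(\log\ell)$ if and only if the covariance has finite rank.*

## 5 Discussion and Future Work

For monotone black boxes with Gaussian input, the worst-case cost of certification is determined by the cone of candidate dominating points. Learning the failure set can improve that cost by at most a polynomial, up to factors polynomial in $\ell$. The results also cover sets that are monotone in known linear features of $X$, since those features form a Gaussian vector. The upper bound transfers to Gaussian copulas through increasing changes of coordinates.

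Three limitations remain. First, our constants in the exponent are large, so Algorithm 1 is not a tuned practical method. Second, we count simulator calls and not the work of constructing the net. Third, the bounds are worst-case, and learning may help much more on particular systems. Sharp constants and non-Gaussian analogues are natural next questions.

## References

- Adler, R., Blanchet, J. and Liu, J. (2012). Efficient Monte Carlo for high excursions of Gaussian random fields. *Ann. Appl. Probab.* 22.
- Arief, M., Huang, Z., Kumar, G., Bai, Y., He, S., Ding, W., Lam, H. and Zhao, D. (2021a). Deep probabilistic accelerated evaluation. *AISTATS*. arXiv:2006.15722.
- Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H. and Zhao, D. (2021b). Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.
- Artstein-Avidan, S., Giannopoulos, A. and Milman, V. (2015). *Asymptotic Geometric Analysis, Part I*. AMS.
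- Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Blum, A., Burch, C. and Langford, J. (1998). On learning monotone Boolean functions. *FOCS*.
- Bousquet, N. (2012). Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Ann. Fac. Sci. Toulouse* 21.
- Bucklew, J., Nitinawarat, S. and Wierer, J. (2004). Universal simulation distributions. *IEEE Trans. Inform. Theory* 50.
- Chan, H. P. and Lai, T. L. (2007). Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* 17.
- Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.
- Edmunds, D. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge.
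- Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.
- Eldan, R. and Ledoux, M. (2019). A dimension-free reverse logarithmic Sobolev inequality for low-complexity functions in Gaussian space. arXiv:1903.07093.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Kunsch, R. (2019). The difficulty of Monte Carlo approximation of multivariate monotone functions. *J. Approx. Theory* 241.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Li, X. and Xu, G. (2018). Uniformly efficient simulation for extremes of Gaussian random fields. *J. Appl. Probab.* 55.
- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Sadowsky, J. and Bucklew, J. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36.
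- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## Appendix A: Proofs

Call a random vector $Y$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,Y\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Conditional expectation preserves this property, and the parameters add under arbitrary sums. Write $\mathrm{KL}(\pi)$ for relative entropy with respect to $\gamma$.

We use the following standard facts. General references are Artstein-Avidan et al. (2015) and Bakry et al. (2014).

- **(F1)** If $Y$ is $\sigma$-sub-Gaussian and $T\subset B$ is finite with $|T|\ge2$, then $\mathbb E\max_{t\in T}\langle t,Y\rangle^2\le C\sigma^2\log|T|$.
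- **(F2)** (Sudakov) If the points of $T$ are more than $1/4$ apart, then $\mathbb E\max_{t\in T}\langle t,G\rangle\ge c_1\sqrt{\log|T|}$, with $c_1>0$ universal.
- **(F3)** If $\pi$ has mean $m$, then $\mathrm{KL}(\pi)-|m|^2/2$ is nonnegative and invariant under translations of $\pi$. Also $\int f\,d\pi\le\mathrm{KL}(\pi)+\log\int e^f\,d\gamma$. The channel $z\mapsto\rho z+\sqrt{1-\rho^2}\,G$ multiplies $\mathrm{KL}$ by at most $\rho^2$.
- **(F4)** The expectation of a convex function of a centered Gaussian vector is nondecreasing in its covariance, in the semidefinite order.
- **(F5)** (Gordon, 1985) If $\Gamma$ is a $d\times q$ standard Gaussian matrix and $J$ is fixed, then $\mathbb E\min_{|x|=1}|J\Gamma x|\ge\mathbb E|JG|-\sqrt q\,\|J\|_{op}$. Moreover, $\mathbb E|JG|\ge\sqrt{2/\pi}\,\|J\|_F$.
- **(F6)** (Šidák, 1967) The $\gamma$-measure of an intersection of symmetric slabs is at least the product of their measures. For any symmetric set $O$, also $\gamma(O+y)\ge e^{-|y|^2/2}\gamma(O)$.
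- **(F7)** (Blaschke–Santaló) A symmetric convex body $Y\subset\mathbb R^n$ and its polar satisfy $\operatorname{vol}(Y)\operatorname{vol}(Y^\circ)\le\operatorname{vol}(B_n)^2$. Here $B_n$ is the unit ball, and $\operatorname{vol}(B_n)\le(5/\sqrt n)^n$.

### A.1 Proofs for the Universal Mixture

In this subsection, $A$ and $\mathcal N$ are as in Theorem 3, and $h=\eta^2+\log|\mathcal N|$.

**Lemma 1.** *Let $(Y_t)_{0<t<1}$ be a measurable process with values in $A-A$. If $Y_t$ is $4/\sqrt{t(1-t)}$-sub-Gaussian for each $t$, then $\int_0^1\mathbb E|Y_t|^2\,dt\le Ch$.*

*Proof.* Let $\mathcal P_s$ be a largest subset of $(A-A)\cap sB$ whose points are more than $s/4$ apart, and put $p(s)=\log|\mathcal P_s|$. The set $A-A$ is bounded and convex and contains $0$. Hence $p$ is nonincreasing, by scaling, and vanishes for large $s$.

Any $\sigma$-sub-Gaussian $Y\in A-A$ satisfies
$$\mathbb E|Y|^2\le s^2+C\sigma^2p(s)\qquad(s>0).\tag{1}$$
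Indeed, if $|Y|>s$, then $|\mathcal P_s|\ge2$ and $sY/|Y|$ is within $s/4$ of some $y\in\mathcal P_s$. Thus $|Y|\le\frac43\langle y/s,Y\rangle$, and (F1) applies.

Next let $s_0=32\eta$ and $s_j=64^js_0$. Fix $k$ and consider the sums $\sum_{j=0}^k2^{-j-1}y_j$ with $y_j\in\mathcal P_{s_j}$. They lie in $A-A$. If two choices last differ at index $j$, the distance between their sums exceeds
$$2^{-j-1}\frac{s_j}4-\sum_{i<j}2^{-i}s_i=s_0\Big(\frac{32^j}8-\frac{32^j-1}{31}\Big)\ge4\eta.$$
Since $\mathcal N-\mathcal N$ is a $2\eta$-net of $A-A$, it follows that $\sum_jp(s_j)\le2\log|\mathcal N|$. Therefore
$$\int_{s_0}^\infty p(s)\,\frac{ds}s\le C\log|\mathcal N|.$$

Apply (1) to $Y_t$ with $u=\min(t,1-t)$ and $s=s_0u^{-1/4}$. Here $\sigma^2\le32/u$, so
$$\int_0^1\mathbb E|Y_t|^2\,dt\le2\int_0^{1/2}\Big(\frac{s_0^2}{\sqrt u}+\frac Cu\,p(s_0u^{-1/4})\Big)du\le Ch.\qquad\square$$

**Lemma 2.** *Let $\pi=e^g\gamma$ be a probability measure, with $g$ Lipschitz and $\nabla g\in A$ almost everywhere. Then*
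$$\int\max_{a\in\mathcal N}\big(\langle a,z\rangle-|a|^2/2\big)\,d\pi(z)\ge\mathrm{KL}(\pi)-Ch.$$

*Proof.* We use the Föllmer process (see Lehec, 2013). Reweight the law of a standard Brownian motion $(Z_t)_{t\le1}$ by $e^{g(Z_1)}$, and take all expectations below under the new law. Then $Z_1\sim\pi$. With $P_t$ the heat semigroup, let $v_t=\nabla\log P_{1-t}e^g(Z_t)$. Differentiating either the function or the heat kernel gives
$$v_t=\mathbb E[\nabla g(Z_1)\mid Z_t]=\frac{\mathbb E[Z_1\mid Z_t]-Z_t}{1-t}.$$
In particular $v_t\in A$. By Girsanov's theorem, $W_t=Z_t-\int_0^tv_s\,ds$ is a Brownian motion.

The Brownian bridge is independent of the endpoint, so its law is unaffected by the reweighting. Thus $\xi_t=(Z_t-tZ_1)/\sqrt{t(1-t)}$ is standard Gaussian. Substitution gives
$$v_t-Z_1=\frac{(1-t)\xi_t-\mathbb E[\xi_t\mid Z_t]}{\sqrt{t(1-t)}},$$
which is $2/\sqrt{t(1-t)}$-sub-Gaussian. Lemma 1 therefore applies to $v_t-v_{1/2}$:
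$$\int_0^1\mathbb E|v_t-v_{1/2}|^2\,dt\le Ch.\tag{2}$$

Itô's formula gives $g(Z_1)=\int_0^1\langle v_t,dZ_t\rangle-\frac12\int_0^1|v_t|^2dt$. Hence, for each $a\in\mathcal N$,
$$g(Z_1)-\langle a,Z_1\rangle+\frac{|a|^2}2=R_a+\int_0^1|v_t-a|^2dt,$$
where
$$R_a=\int_0^1\langle v_t-a,dW_t\rangle-\frac12\int_0^1|v_t-a|^2dt.$$
Since $\mathbb Ee^{R_a}=1$, we have $\mathbb E\max_aR_a\le\log|\mathcal N|$. Take $a$ to be the net point nearest to $v_{1/2}$. Then take expectations, using (2) and $\mathbb Eg(Z_1)=\mathrm{KL}(\pi)$. $\square$

*Proof of Theorem 3.* Normalize $\int e^f\,d\gamma=1$. Let $\pi'$ have finite relative entropy and mean $m$, and let $a$ be the projection of $m$ onto $A$. The gradient condition gives
$$f(z)-f(z+a-m)\le\sup_{a'\in A}\langle a',m-a\rangle=\langle a,m-a\rangle.$$
Applying (F3) to the translate of $\pi'$ with mean $a$ yields
$$\int f\,d\pi'\le\mathrm{KL}(\pi')-\tfrac12\operatorname{dist}(m,A)^2.\tag{3}$$
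Keeping only the term of $\Lambda_{\mathcal N}$ whose index is nearest to $m$ yields
$$\int\log\Lambda_{\mathcal N}\,d\pi'\ge\tfrac12|m|^2-\operatorname{dist}(m,A)^2-h.\tag{4}$$

Let $\mathcal I=\int e^{2f}/\Lambda_{\mathcal N}\,d\gamma<\infty$. Put $g=2f-\log\Lambda_{\mathcal N}-\log\mathcal I$, and let $Z\sim\pi=e^g\gamma$. The gradient of $g$ lies in $2A-A$, which has the $3\eta$-net $2\mathcal N-\mathcal N$. Let $b$ maximize $\langle b,Z\rangle-|b|^2/2$ over this net. Let $\pi_b$ be the conditional law of $Z$ given $b$, with mean $m_b$.

Lemma 2, applied to $2A-A$, gives
$$\tfrac12\mathbb E|m_b|^2\ge\mathbb E\big[\langle b,m_b\rangle-|b|^2/2\big]\ge\mathrm{KL}(\pi)-Ch.$$
Since $b$ takes at most $|\mathcal N|^2$ values, also $\mathbb E\,\mathrm{KL}(\pi_b)\le\mathrm{KL}(\pi)+2h$. Apply (3) and (4) to each $\pi_b$. The distance terms cancel, leaving
$$\begin{aligned}\log\mathcal I&=2\mathbb Ef(Z)-\mathbb E\log\Lambda_{\mathcal N}(Z)-\mathrm{KL}(\pi)\\&\le2\mathbb E\,\mathrm{KL}(\pi_b)-\tfrac12\mathbb E|m_b|^2+h-\mathrm{KL}(\pi)\le Ch.\qquad\square\end{aligned}$$

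### A.2 Proofs for the Covering by Orthants

Set $\eta_0=\min\{1/8,c_1/28\}$ and $h_0=\log N(\eta_0)$. For $e\in B$ with $e\succeq0$, define the slice
$$T(e,\beta)=\{u\in K\cap B:\langle e,u\rangle\le\beta\}.$$
Consider the largest size of a subset of this slice whose points are more than $1/4$ apart. Let $m(\beta)$ be the logarithm of that size, minimized over $e$. Always $m(\beta)\le h_0$. The next lemma shows that some thin slice is much smaller, unless $K$ nearly contains a large subspace.

**Lemma 3.** *For $0<\beta\le1/2$,*
$$m(\beta)\le C\sqrt\beta\,h_0+C\,D(5\beta^{1/4}).$$

*Proof.* Write $m=m(\beta)$ and assume $m>0$.

**Step 1: a cone-valued function with small mean.** For each admissible $e$, choose a separated subset of $T(e,\beta)$ of size exactly $\exp(m)$. Let $\theta_e(g)$ maximize $\langle\cdot,g\rangle$ over this subset. By (F2), $\mathbb E\langle\theta_e(G),G\rangle\ge c_1\sqrt m$.

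The convex set $\operatorname{conv}\{\mathbb E\theta_e(G)\}_e+K$ is within distance $\beta$ of the origin. Otherwise there is a unit vector $e$ whose inner product with every point of this set exceeds $\beta$. This forces $e\succeq0$, and contradicts $\langle e,\mathbb E\theta_e(G)\rangle\le\beta$.

So there are $y_0\in K$ and a finitely supported random index $\omega$ such that
$$F(g)=y_0+\mathbb E_\omega\theta_\omega(g)\in K$$
satisfies $|\mathbb EF(G)|\le2\beta$. Also $\mathbb E|F(G)-\mathbb EF(G)|^2\le1$. Thus the matrix $J=\mathbb E[F(G)G^T]$ satisfies
$$\operatorname{tr}J\ge c_1\sqrt m,\qquad\|J\|_F\le1.$$

Put $\rho=\sqrt\beta$ and $F_\rho(g)=\mathbb EF(\rho g+\sqrt{1-\rho^2}\,G)\in K$. This smoothing multiplies the Hermite component of degree $j$ by $\rho^j$, so
$$\mathbb E|F_\rho(G)-\rho JG|^2\le4\beta^2+\rho^4=5\beta^2.\tag{5}$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $J$, and let $n=\lfloor c_1^2m/4\rfloor$. Since $\operatorname{tr}J\le\sqrt d$, we have $n<d$. Let $Q$ project onto the orthogonal complement of the first $n$ right singular vectors. Because $s_1+\dots+s_n\le\sqrt n$,
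$$\operatorname{tr}(JQ)\ge c_1\sqrt m/2.$$
Set $a=\|JQ\|_F^2\in(0,1]$.

**Step 2: the bound $m\le C(a+\beta)h_0$.** Let $k=\lceil1/(\beta(a+\beta))\rceil$. Take independent standard Gaussians $G,G_i',G_i''$ and independent copies $\omega_i$ of $\omega$. Define
$$\tilde G_i=QG+(I-Q)G_i',\qquad Z_i=\rho\tilde G_i+\sqrt{1-\rho^2}\,G_i'',$$
$$U=y_0+\frac1k\sum_{i=1}^k\theta_{\omega_i}(Z_i)\in K.$$
Since $\mathbb E[G\mid Z_i]=\rho QZ_i$,
$$\mathbb E\langle U,G\rangle=\rho\operatorname{tr}(JQ)\ge\tfrac12c_1\sqrt{\beta m}.\tag{6}$$
The summands are independent given $G$, and $\mathbb E[U\mid G]=\mathbb E[F_\rho(G)\mid QG]$. Hence (5) gives
$$\mathbb E|U|^2\le\frac1k+2\beta a+10\beta^2\le11\beta(a+\beta)\le\frac{22}k.\tag{7}$$

Given $\omega_i$, the $i$th summand takes at most $\exp(m)$ values, so its mutual information with $Z_i$ is at most $m$. The vector $\tilde G_i$ is obtained from $Z_i$ through the channel in (F3). The summand's mutual information with $\tilde G_i$, and hence with $G$, is therefore at most $\rho^2m$. By conditional independence, the mutual information between $U$ and $G$ is at most $k\beta m$. So (F3) gives
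$$\mathbb E\big|\mathbb E[G\mid U]\big|^2\le2k\beta m.$$

Write $U=|U|t+R$, where $t$ belongs to a smallest $\eta_0$-net of $K\cap B$ and $R$ is a function of $U$ with $|R|\le\eta_0|U|$. By Cauchy–Schwarz, (F1) and (7),
$$\mathbb E\langle U,G\rangle\le C\sqrt{\beta(a+\beta)h_0}+\eta_0\sqrt{44\beta m}.$$
The last term is at most half the lower bound in (6). Thus $m\le C(a+\beta)h_0$, which proves the lemma if $a\le\sqrt\beta$.

**Step 3: the case $a>\sqrt\beta$.** Obtain $J'$ from $J$ by replacing each singular value $s_i$ with $\min(s_i,s_{n+1})$, and put $b=\|J'\|_F$. Then
$$b^2\ge a>\sqrt\beta,\qquad\|J'\|_{op}\le b/\sqrt{n+1}.$$
By (5) and (F4), $\mathbb E\operatorname{dist}(J'G,K)^2\le5\beta$.

Let $q=\max\{1,\lfloor(n+1)/16\rfloor\}$, and let $\Gamma$ be a $d\times q$ standard Gaussian matrix. With $g$ standard Gaussian in $\mathbb R^q$, put
$$s(\Gamma)=\min_{|x|=1}|J'\Gamma x|,\qquad\Delta(\Gamma)=\mathbb E_g\operatorname{dist}(J'\Gamma g,K)^2.$$
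Then $\mathbb E\Delta\le5\beta q$. By (F5), $\mathbb Es\ge b/2$; when $q=1$, use $\mathbb Es=\mathbb E|J'G|$. Consequently some $\Gamma$ has $s>0$ and $\Delta\le20\beta qs^2/b^2$.

For this $\Gamma$, the range $E$ of $J'\Gamma$ has dimension $q$, and (F4) gives
$$\mathbb E\operatorname{dist}(G_E,K)^2\le\Delta/s^2\le20\sqrt\beta\,q.$$
Hence $D(5\beta^{1/4})\ge q\ge(n+1)/32\ge cm$. $\square$

*Proof of Theorem 4.* For $j\ge0$, let $e_j$ attain the minimum defining $m(2^{-j})$. Let $T_j$ be a $1/4$-net of $T(e_j,2^{-j})$ with $\log|T_j|=m(2^{-j})$. Define
$$W=\Big\{\sum_{j\ge0}(2^{-j}e_j+4^{-j}t_j):t_j\in T_j\Big\}\subset4B.$$
Using $m\le h_0$ for $j<16$ and Lemma 3 for $j\ge16$, we get
$$\log|W|\le\sum_{j\ge0}m(2^{-j})\le C(h_0+\Theta).$$

Let $\Pi$ be the projection onto $K$, and set
$$\psi(x)=|\Pi x|=\max_{u\in K\cap B}\langle u,x\rangle.$$
The function $\psi$ is continuous and increasing for $\preceq$, and $\psi(x)\le|x|$. Also $x\preceq\Pi x$, and $\psi(x)=0$ exactly when $x\preceq0$.

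Given $x_0\in B$, we construct $x_j$ with $\psi(x_j)\le4^{-j}$. Put $x'=x_j-2^{-j}e_j$ and $u=\Pi x'$. Since $e_j\succeq0$, we have $|u|\le4^{-j}$. Moreover,
$$0\le|u|^2=\langle u,x'\rangle\le4^{-j}|u|-2^{-j}\langle u,e_j\rangle.$$
Thus $4^ju\in T(e_j,2^{-j})$. Choose $t_j\in T_j$ within $1/4$ of $4^ju$, and set $x_{j+1}=x'-4^{-j}t_j$. Then $x_{j+1}\preceq u-4^{-j}t_j$, so $\psi(x_{j+1})\le4^{-j-1}$. In the limit, $\psi(x_0-w)=0$ for some $w\in W$. $\square$

### A.3 Proof of the Universal Certificate

*Proof of Theorem 2.* The mixture has density $\Lambda_{\mathcal N}$ with respect to $\gamma$. Hence the estimator is unbiased and $\mathbb EY_i^2=\int_S\Lambda_{\mathcal N}^{-1}d\gamma$. Assume $S\ne\emptyset$, and put $\mu_1=\max\{\mu,e^{-\ell}\}$ and $c_0=\eta_0^2/2$.

If $H>c_0\ell$, then $\mathbb EY_i^2=\mu\le e^\ell\mu_1^2$, as required. Otherwise $H=\mathcal E+\Theta$, and the chosen $\eta$ is at most $\eta_0$. Thus $\log N(\eta_0)\le2\mathcal E$, and Theorem 4 gives $\log|W|\le CH$.

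For $v\ne0$, Hölder's inequality with exponent $p=1+\sqrt{2\ell}/|v|$ gives
$$\gamma(S-v)\le\mu_1^{1-1/p}e^{(p-1)|v|^2/2}\le\mu_1e^{\sqrt{2\ell}\,|v|}.$$
If $\operatorname{dist}(z,S)<s$, then $z+sx\in S$ for some $x\in B$. By monotonicity, $z+sw\in S$ for some $w\in W$. Therefore
$$\gamma\{\operatorname{dist}(\cdot,S)<s\}\le|W|\,\mu_1e^{6\sqrt\ell\,s}.$$

Let $R=12\sqrt\ell$ and $f=-R\operatorname{dist}(\cdot,S)$. Integrating the last bound against $Re^{-Rs}ds$ gives $\int e^fd\gamma\le2|W|\mu_1$. The function $f$ is $R$-Lipschitz and increasing for $\preceq$. By cone duality, $\nabla f\in K\cap RB$ almost everywhere. Since $f=0$ on $S$, Theorem 3 yields
$$\mathbb EY_i^2\le e^{C(R^2\eta^2+\log N(\eta))}\,4|W|^2\mu_1^2\le e^{CH}\mu_1^2.\qquad\square$$

### A.4 Proofs for the Limits of Certification

**Lemma 4.** *Let $S_1,\dots,S_M$, with $M\ge4$, be finite intersections of sets $\{z:\langle u,z\rangle\ge t\}$ with $u\in K$. Suppose that, for some $p$,*
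$$\gamma(S_i)\ge p\ge2Me^{-\ell},\qquad\gamma(S_i\cap S_j)\le p/M^3\quad(i\ne j).$$
*Then the property in Theorem 1 holds with this $M$.*

*Proof.* Write each normal as $V^Tw$ with $w\ge0$. Then $S_i$ corresponds to $\{x:g_i(x)\ge0\}$, where $g_i$ is a minimum of nondecreasing affine functions on $\mathbb R^d$. Let $g_0$ be a nondecreasing affine function with $\mathbb P(g_0(X)\ge0)=e^{-\ell}$.

Let $f_0$ be the maximum of $g_0$ and the second largest of $g_1,\dots,g_M$, and let $f_i=\max(f_0,g_i)$. The monotone sets $\mathcal S_i=\{f_i\ge0\}$ have probabilities $\mu_i$ satisfying
$$e^{-\ell}\le\mu_0\le p/M\le\mu_i/M\qquad(i\ge1).$$

The sets $\{f_i\ne f_0\}$ are disjoint, since on each of them $g_i$ is strictly the largest. A run on $f_0$ with at most $M/4$ calls therefore visits one of these sets, say the $i$th, with probability at most $1/4$. With the same random seed, the runs on $f_0$ and $f_i$ agree unless this visit occurs. The run on $f_i$ returns at least $M\mu_0/2$ with probability at least $3/4$, which proves the claim. $\square$

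*Proof of Theorem 1.* First we show $D(1/2)\le C\log N(1/8)$. Suppose an $n$-dimensional subspace satisfies Definition 2 with $\alpha=1/2$. By Markov's inequality, at least half the volume of its unit ball is within $1/\sqrt2$ of $K\cap B$. Hence $N(1/8)(1/\sqrt2+1/8)^n\ge1/2$, which gives the claim.

Put $\Theta'=\sum_{j\ge25}D(2^{-j})$. Since $\mathcal E\ge\min\{\ell/64,\log N(1/8)\}$, we obtain
$$H\le C(\mathcal E+\min\{\ell,\Theta'\}).$$
One of the two terms is thus at least $cH$. By the hypothesis, we may assume that this term exceeds a large multiple of $\log(e\ell)$. In particular, $\ell$ is large.

**Case 1: $\mathcal E\ge cH$.** Let $h=\mathcal E/4$ and $\delta=\sqrt{h/\ell}$. Take a maximal $\delta$-separated set $\mathcal P$ of unit vectors in $K$. The points $i\theta/\sqrt\ell$, for $\theta\in\mathcal P$ and integers $0\le i\le\sqrt\ell$, form a $(\delta+\ell^{-1/2})$-net of $K\cap B$. Therefore
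$$4h\le2h+2+\log(1+\sqrt\ell)+\log|\mathcal P|,$$
so $\log|\mathcal P|\ge h$.

Select $M=\lfloor e^{h/48}\rfloor$ vectors $\theta_i\in\mathcal P$. Put $r=\sqrt{\ell/2}$ and $S_i=\{z:\langle\theta_i,z\rangle\ge r\}$. With $\bar\Phi$ the normal tail function, let $p=\bar\Phi(r)$. Then $p\ge e^{-\ell/2}\ge2Me^{-\ell}$. Since $|\theta_i+\theta_j|^2\le4-\delta^2$ and $e^{x^2/2}\bar\Phi(x)$ is decreasing,
$$\gamma(S_i\cap S_j)\le\bar\Phi\Big(\frac r{\sqrt{1-\delta^2/4}}\Big)\le pe^{-h/16}\le p/M^3.$$
Lemma 4 applies.

**Case 2: $\min\{\ell,\Theta'\}\ge cH$.** Let $h=\min\{\lfloor\ell/100\rfloor,\Theta'\}$. Choose nonincreasing integers $0\le n_j\le D(2^{-j})$, for $j\ge25$, with sum $h$. Put $n=n_{25}$.

Choose subspaces $E_j$ of dimension $n_j$ that satisfy Definition 2 with $\alpha=2^{-j}$. They exist because the ratio $\mathbb E\operatorname{dist}(G_E,K)^2/\dim E$ is preserved on average on passing to a uniformly random subspace.

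Define the seminorm $\|x\|_K=\max\{\operatorname{dist}(x,K),\operatorname{dist}(-x,K)\}$. With independent summands, the Gaussian vector
$$\xi=n^{-1/2}\sum_j2^{j/2}G_{E_j}$$
satisfies $\mathbb E\|\xi\|_K\le\sqrt2\sum_{j\ge25}2^{-j/2}\le1/4$.

For $k\le n$, let $j(k)=\max\{j:n_j\ge k\}$ and $\tau_k=2^{j(k)/2}$. Then
$$h\le\sum_{k\le n}j(k)=h+24n\le25h.$$
The $k$th largest eigenvalue of $\operatorname{Cov}\xi$ is at least $\tau_k^2/n$. Use the eigenvectors as coordinates, and identify the span of the first $n$ with $\mathbb R^n$. Let $T=\operatorname{diag}(\tau_k)$. By (F4), $\mathbb E\|Tg/\sqrt n\|_K\le1/4$ for standard Gaussian $g\in\mathbb R^n$.

The set
$$\{g\in\mathbb R^n:\|Tg/\sqrt n\|_K\le1,\ |g|\le2\sqrt n\}$$
therefore has Gaussian measure at least $1/2$, and hence volume at least $1$. Let $Y$ be its image under $T/\sqrt n$. By (F7),
$$\operatorname{vol}(Y^\circ)\le\operatorname{vol}(B_n)\prod_k(5/\tau_k).$$
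A maximal subset of $B_n$ whose differences lie outside $14Y^\circ$ thus has size at least
$$\prod_k(\tau_k/70)\ge\prod_k\sqrt{\tau_k}\ge2^{h/4}.$$

Keep $M=\lfloor2^{h/4}\rfloor$ such points $y_i$. For each pair choose $x_{ij}=-x_{ji}\in Y$ with $\langle x_{ij},y_i-y_j\rangle\ge14$. Choose $u_{ij}\in K$ with $|u_{ij}-x_{ij}|\le1$. With $r=\sqrt\ell/2$, define
$$S_i=\{z:\langle u_{ij},z-ry_i\rangle\ge-2r\ \text{ for all }j\ne i\}.$$
On $S_i\cap S_j$ we have $\langle u_{ij}+u_{ji},z\rangle\ge8r$, while $|u_{ij}+u_{ji}|\le2$. Hence $\gamma(S_i\cap S_j)\le e^{-2\ell}$.

Let $O_i$ be the intersection of the slabs $|z_k|\le1/\tau_k$, for $k\le n$, and $|\langle u_{ij}-x_{ij},z\rangle|\le r$, for $j\ne i$. On $O_i$ we have $|\langle x_{ij},z\rangle|\le2\sqrt n\le r$. Thus $O_i+ry_i\subset S_i$, and (F6) gives
$$\gamma(S_i)\ge e^{-\ell/8}\,(1-2e^{-\ell/8})^M\prod_k\frac1{3\tau_k}\ge\tfrac12e^{-\ell/8}\,2^{-25h}\ge e^{-\ell/2}.$$
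Since $M\le e^{\ell/500}$, Lemma 4 applies with $p=e^{-\ell/2}$. $\square$

### A.5 Proofs for the Examples

For lower bounds we use $\mathcal E(\ell)\ge\min\{\ell\eta^2,\log N(\eta)\}$, valid for every $\eta$. We also use the Varshamov–Gilbert bound: $\{0,1\}^q$ contains at least $e^{cq}$ points at mutual Hamming distance at least $cq$. Allowing net points outside the covered set changes the radius by at most a factor of two.

*Proof of Proposition 1.* Any two vectors in $K$ have nonnegative inner product. Fix $x$ and let $v$ be the projection of $-x$ onto $K$. For $u\in K$, we have $\langle u-x,v\rangle\ge|v|^2$, so $\operatorname{dist}(x,K)\ge|v|$. Also $\operatorname{dist}(-x,K)^2=|x|^2-|v|^2$. By symmetry, $\mathbb E\operatorname{dist}(G_E,K)^2\ge\frac12\dim E$ for every subspace $E$. Hence $D(1/2)=0$. $\square$

*Proof of Proposition 2.* Taking the increments as $Z$, the cone $K$ consists of the nonnegative nonincreasing sequences. Divide the indices into $J=\lfloor\log_2d\rfloor+1$ blocks $[2^j,2^{j+1})$, for $0\le j<J$.

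For $x\in K\cap B$, the numbers $b_j=2^{j/2}x_{2^j}$ satisfy $\sum_jb_j^2\le3$. Round them up to positive multiples $\bar b_j$ of $J^{-1/2}$. Then $\sum_j\bar b_j^2\le8$, and there are at most $e^{CJ}$ possible outcomes.

Monotone $[0,1]$-valued functions have $\eta$-entropy at most $C/\eta$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Given $\bar b_j$, block $j$ can thus be approximated within $\eta\bar b_j$ using $e^{C/\eta}$ points. Hence $\log N(\eta)\le CJ/\eta$ for $\eta\le1$, and optimizing over $\eta$ gives the upper bound.

For the lower bound, we may assume $d\ge16$. Let $k\le\sqrt d/2$ be a power of two. Split each block with $J/2-1\le j\le J-2$ into $k$ equal runs. On run $i\in\{0,\dots,k-1\}$ assign the value
$$2^{-j/2}\Big(1-\frac{i+\omega_{ji}}{4k}\Big),\qquad\omega_{ji}\in\{0,1\}.$$
Before the first such block $j_1$, use the value $2^{-j_1/2}$. After the last, use $0$.

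These sequences lie in $K\cap\sqrt J\,B$, and each differing bit contributes $1/(16k^3)$ to the squared distance. The Varshamov–Gilbert bound gives $\log N(c/k)\ge cJk$. Take $k\asymp\max\{1,(\ell/J)^{1/3}\}$, which is admissible for $\ell\le d$. $\square$

*Proof of Proposition 3.* Constants here may depend on $m$ and $\nu$. Put $s=\nu+m/2$. Up to scaling, $K$ is isometric to the cone of nonnegative measures on the sites, with the $H^{-s}(\mathbb R^m)$ norm. The covariance is bounded below by a positive constant on the cube. Hence $\Theta=0$, and the measures in $K\cap B$ have bounded total mass.

Such measures form a bounded subset of the Besov space $B^0_{1,\infty}$. For $s>m/2$, a bounded subset of this space with fixed compact support has $\eta$-entropy $O(\eta^{-m/s})$ in $H^{-s}$ (Edmunds and Triebel, 1996, Section 3.3). Optimizing $\ell\eta^2+C\eta^{-m/s}$ gives the exponent $m/(2s+m)=m/(2m+2\nu)$.

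Conversely, let $\varphi\ge0$ be a nonzero smooth function supported inside the unit cube. Consider the densities $\sum_i\omega_i\varphi(kt-i)$, where $i\in\{0,\dots,k-1\}^m$ and $\omega_i\in\{0,1\}$. Their $H^{-s}$ norms are bounded. The Varshamov–Gilbert bound gives $e^{ck^m}$ of them whose differences $g$ satisfy $\|g\|_2^2\ge c$ and $\|g\|_{H^s}\le Ck^s$. Therefore
$$\|g\|_{H^{-s}}\ge\|g\|_2^2/\|g\|_{H^s}\ge ck^{-s}.$$
Moving mass to the nearest site changes these measures arbitrarily little in $H^{-s}$ when the sites are dense enough. Thus $\log N(ck^{-s})\ge ck^m$. Take $k\asymp\ell^{1/(2s+m)}$. $\square$

*Proof of Proposition 4.* Center the process. Proposition 1 gives $H=\mathcal E$. The covariance has a positive minimum, so $K\cap B$ embeds isometrically in a fixed multiple of the closed convex hull of $\{0\}\cup\{X_t\}_t$ in $L^2$. This hull is compact. Hence $N(\eta)$ is bounded uniformly over the sites for each $\eta$, which gives $\bar H(\ell)=o(\ell)$.

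If the covariance has rank $k$, then $N(\eta)\le(3/\eta)^k$ for $\eta\le1$, so $\bar H(\ell)=O(\log\ell)$. If it has infinite rank, then for every $k$ some sites generate a $k$-dimensional cone. Comparing volumes gives $N(\eta)\ge c'\eta^{-k}$, with $c'>0$ depending on those sites. Thus $\bar H(\ell)\ge\frac k2\log\ell-O(1)$ for every $k$. $\square$
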